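# The Cost of Contradictory Views under Ray Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

A ray potential charges a pixel for the depth and class of the first occupied voxel on its ray, with a depth tolerance of $\Delta$ voxels. Since occlusion is modelled exactly, one expects a high cost when the views cannot come from a common scene. We determine this cost.

Suppose that $k$ cameras are shown $k$ unrelated scenes. For almost every placement of the cameras, one opaque voxel model reproduces all but a fraction $\Delta^{-2/3+o(1)}$ of the pixels. The exponent $2/3$ is sharp for every fixed $k\ge4$, so further generic cameras never improve it. For two or three cameras the exponent is $1$. Special placements do better. For four or more coplanar cameras, the exponent drops below $2/3$ exactly when one camera lies on a line constructible from the others with a straightedge. For evenly spaced collinear cameras, it tends to zero with $k$ if and only if the arithmetic Kakeya conjecture holds.

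## 1. Introduction

This paper is about how strongly a volumetric model ties its views together. Savinov, Ladický, Häne and Pollefeys [1] replaced the usual per-voxel data term by a potential on each viewing ray, which depends only on the first occupied voxel. The potential rewards any depth within $\Delta$ voxels of the measured one. If one camera reports a wall where the others report empty space, a solid wall blocks the other cameras and an empty volume fails the first. It seems that a constant fraction of the rays must be lost.

The tolerance allows a third option. Fill a cube of side $\Delta$ with a lattice of single voxels at spacing $\Delta^{1/3}$. From a typical direction its $\Delta^2$ voxels form a nearly solid screen. Along each of the three axes they hide behind one another and block only $\Delta^{4/3}$ rays. This handles three opposing cameras, but a fourth will generally not be aligned with the lattice. It is therefore natural to expect that each additional camera makes a contradiction harder to conceal.

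We show that, at the level of exponents, this expectation is false for generic cameras. The main idea is to replace the lattice by a set built from polynomials in the viewing directions, with the same density profile at every scale. We then identify the planar camera arrangements that do better, and compute the resulting energy for the cost function of [1].

### 1.1. Related Work

Ray potentials were optimized by graph cuts in [1] and combined with a continuous regularizer in [2]. Exact consistency of views is studied in [3, 4], and shadow art [5] deforms silhouettes until they become consistent. Zhou [6] analyses ambiguities of semi-transparent volumes with view-dependent appearance, whereas our voxels are opaque and carry one label. The closest qualitative result is Falconer's digital sundial theorem [7], recently extended to nonlinear maps in [8]. It prescribes the shadows of a set in almost every direction, up to null sets. It gives no rate at finite resolution and does not distinguish between camera placements. We know of no earlier sharp rate for this problem.

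Our lower bounds start from the Loomis–Whitney inequality [9]. See [10] for improvements as the number of directions grows. Boxes of polynomials that are almost invariant under given multipliers appear in Konyagin and Łaba [11], in Tao [12], and in interference alignment [13], where they also give a rate independent of the number of participants. The new requirements here are a bounded volume, non-concentration at every scale, and uniformity in the multipliers. Averaging over directions follows Kaufman [14], and covering by random translates is used as in Green and Ruzsa [15]. Our straightedge bound is related to Tao's rational complexity bound in the plane [12], and its proof resembles the treatment of critical subspaces in [16].

## 2. Ray Energy Formulation

Divide $\Omega=[0,1]^3$ into $n^3$ voxels. There are $k\ge2$ pinhole cameras, with centres $c_1,\dots,c_k$ outside $\Omega$. Each has a finite set of rays, which are half-lines from its centre that meet $\Omega$. We assume that every voxel is met by at least one and at most $\kappa$ rays of each camera. Depths and $\Delta$ are measured in voxels.

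Camera $i$ is shown its own *scene* $S_i$. This is a finite, possibly empty, set of labelled triangles in the interior of $\Omega$, any two meeting at most in a common edge or vertex. No camera lies in the plane of a triangle of any scene. A ray $r$ of camera $i$ records the depth $d_r$ and label $\ell_r$ of its first intersection with $S_i$. If there is none, it is a *sky ray*.

A labelling $\mathbf x$ gives each voxel a class or marks it free. It *reproduces* a sky ray if all voxels on the ray are free. It reproduces any other ray $r$ if the first occupied voxel has label $\ell_r$ and its centre has depth within $\Delta$ of $d_r$. Otherwise the ray is *missed*. We study

$$\varepsilon(n,\Delta)=n^{-2}\min_{\mathbf x}\#\{\text{rays missed by }\mathbf x\}.$$

There are $\Theta(n^2)$ rays, so this is comparable to a fraction of the pixels. Throughout, $\Delta$ is large and $n\ge\Delta^2$. Constants in $O(\cdot)$ and $\lesssim$ may depend on the scenes, the cameras and $\kappa$, but not on $n$ or $\Delta$. The term $o(1)$ refers to $\Delta\to\infty$, uniformly in $n$.

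A set $J$ of cameras *contradicts* camera $i$ at $p$ if $p$ is an interior point of a triangle of $S_i$, is visible from $c_i$ in $S_i$, and the segment $[c_j,p]$ avoids $S_j$ for every $j\in J$.

### 2.1. Cameras in General Position

**Theorem 1.** *Fix the scenes. For almost every $(c_1,\dots,c_k)$,*

$$\varepsilon\le\Delta^{-2/3+o(1)},\qquad\text{and}\qquad \varepsilon\le\Delta^{-1+o(1)}\ \text{ if }k\le3 .$$

*For every placement, $\varepsilon\gtrsim\Delta^{-1}$ if some camera is contradicted by another, and $\varepsilon\gtrsim\Delta^{-2/3}$ if some camera is contradicted by three non-collinear cameras.*

The proof has five steps:

1. Reduction of the upper bound to a ratio of shadows.
2. Reduction of the lower bound to the same ratio.
3. A lower bound for the ratio by entropy.
4. Construction of a thin set that is almost invariant under given multipliers.
5. Averaging over camera positions.

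**Step 1.** For a finite $A\subset\mathbb R^3$, let $\pi_v$ be the orthogonal projection along $v$, and let $s_v(A)$ be the area of the 1-neighbourhood of $\pi_vA$ in $v^\perp$. This is comparable to the number of unit discs needed to cover $\pi_vA$. For a direction $u$ and a finite set of directions $V$, put

$$\sigma_\Delta(u;V)=\inf_{\emptyset\ne A\subset B(0,\Delta)}\ \frac{\sum_{v\in V}s_v(A)}{s_u(A)} .$$

This is at most $|V|$, non-increasing in $\Delta$, and upper semicontinuous in the directions. It changes by a bounded factor if we multiply $\Delta$ by a constant, or apply a linear map of bounded distortion to all directions. Indeed, we can cut $A$ into boundedly many pieces and keep the one with the largest $s_u$. We write

$$\sigma^{i,J}_\Delta(p)=\sigma_\Delta\big(p-c_i;\{p-c_j\}_{j\in J}\big),$$

and omit $J$ when it consists of all the other cameras.

Within $O(\Delta)$ voxels of a scene point $p$, the rays of camera $j$ make angle $O(\Delta/n)$ with $v=p-c_j$. Since $\Delta^2\le n$, each stays within $O(1)$ of a line with direction $v$. The sampling assumption then gives the following fact for finite $A\subset B(p,O(\Delta))$.

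**(T)** At most $O(s_v(A))$ rays of camera $j$ pass within $O(1)$ of $A$. At least a constant times $s_v(A)$ of its rays meet a voxel containing a point of $A$.

**Lemma 1.** *Some labelling with $O(n^2)$ occupied voxels misses at most*

$$O\Big(n+n^2\log\Delta\,\sum_i\int_{S_i}\sigma^i_\Delta(p)\,dp\Big)$$

*rays, where $dp$ is area in $\Omega$.*

*Proof.* Subdivide the triangles of $S_i$ into patches of diameter at most $\Delta/10$ and area $\Theta(\Delta^2)$, in voxel units. In each patch choose a point $p$ at which $\sigma^i_\Delta$ is at most twice its mean. Put $u=p-c_i$, and take a nearly optimal $A\subset B(0,\Delta/10)$.

Translate $A$ by a uniform vector from the disc of radius $\Delta/4$ in $u^\perp$. A given point of the concentric disc of radius $\Delta/10$ is within distance 1 of the projected translate with probability $\gtrsim s_u(A)/\Delta^2$. By a union bound over a 1-net, some $O(\Delta^2\log\Delta/s_u(A))$ translates have a 2-dense projection in that disc. Their union, moved to $p$, is a *screen* $A^*\subset B(p,0.35\Delta)$ with

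$$\sum_{j\ne i}s_{p-c_j}(A^*)\lesssim\Delta^2\log\Delta\cdot\sigma^i_\Delta(p).\tag{1}$$

Call a ray an *edge ray* if it passes within a large constant number of voxels of an edge of its own scene. There are $O(n)$ of them. Two rays of one camera that share a voxel make an angle $O(1/n)$. If one is not an edge ray, no half-line between them meets an edge. Hence they are both sky rays, or they have the same label and depths differing by $O(1)$.

Let $r$ be a non-edge ray of camera $i$ whose measured point $y$ lies in the patch. Some $f\in A^*$ has $|\pi_u(f-y)|\le2$, so $r$ passes within $O(1)$ of $f$. Occupy a voxel containing the point of $r$ nearest to $f$, and give it the label $\ell_r$. Its depth is within $0.45\Delta+O(1)$ of $d_r$. Do this for all cameras and patches, resolving label conflicts between cameras arbitrarily.

By the preceding two paragraphs, a non-edge ray is reproduced unless it meets a voxel chosen by another camera. By (T), the voxels chosen for one patch meet a number of rays of other cameras that is bounded by (1), up to a constant. Summing over patches proves the lemma. ∎

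**Step 2.** Say that a ray is *blocked* if it is a missed sky ray, or if it stops at least a fixed positive multiple of $n$ voxels before its measured depth.

**Lemma 2.** *Let $J$ contradict camera $i$ at $p_0$, and let $U$ be a sufficiently small neighbourhood of $p_0$ in its triangle. There are $\gtrsim(n/\Delta)^2$ disjoint groups of rays such that, for every labelling, each group contains either $\gtrsim\Delta^2$ missed rays or $\gtrsim\Delta^2\inf_U\sigma^{i,J}_\Delta$ blocked rays. In particular, $\varepsilon\gtrsim\inf_U\sigma^{i,J}_\Delta$.*

*Proof.* For small $U$, the rays of camera $i$ crossing $U$ have their measured points there. Also, $[c_j,p_0]$ has positive distance from $S_j$ for $j\in J$. So a ray of such a camera is blocked whenever it meets an occupied voxel within $3\Delta$ of $U$.

Choose $\gtrsim(n/\Delta)^2$ points $p$ well inside $U$, pairwise at least $C\Delta$ apart. All rays near $U$ are uniformly transverse to the triangle, so for large $C$ no ray meets two of the balls $B(p,3\Delta)$. The group of $p$ consists of the rays meeting its ball.

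At least a constant times $\Delta^2$ rays of camera $i$ cross the triangle within $\Delta$ of $p$. If half of them are missed, we are done. Otherwise let $A\subset B(p,2\Delta+O(1))$ be the set of centres of the first occupied voxels of the reproduced ones. By (T), $s_{p-c_i}(A)\gtrsim\Delta^2$. By (T) again, the number of blocked rays in the group is at least a constant times

$$\sum_{j\in J}s_{p-c_j}(A)\gtrsim\Delta^2\sigma^{i,J}_\Delta(p).\qquad∎$$

**Step 3.** Any $A\subset B(0,\Delta)$ can be covered by $O(\Delta\, s_v(A))$ unit balls. Thus $\sigma_\Delta\gtrsim1/\Delta$ whenever $V\neq\emptyset$.

For the stronger bound, let $Y$ be uniform on a subset of $A$ of size $\Theta(s_u(A))$ whose projections along $u$ are 10-separated. For a subspace $W$, let $h(W)$ be the entropy of the projection of $Y$ onto $W$, rounded to a unit grid. Then

$$H:=h(\mathbb R^3)=h(u^\perp)=\log s_u(A)+O(1)\le2\log\Delta+O(1).$$

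Put $g(W)=h(W)-\frac H3\dim W$ and $G=\max_{v\in V}g(v^\perp)$. Since $h(v^\perp)\le\log s_v(A)+O(1)$,

$$\log\frac{\sum_v s_v(A)}{s_u(A)}\ge G-\frac H3-O(1).\tag{2}$$

The rounded projections onto $W$ and $W'$ together determine the one onto $W+W'$ up to $O(1)$ choices. Each of them separately determines the one onto $W\cap W'$ up to $O(1)$ choices. Submodularity of entropy therefore gives

$$g(W+W')+g(W\cap W')\le g(W)+g(W')+O(1),\tag{3}$$

with a constant depending only on the angles between the subspaces. Note that $g(0)=g(\mathbb R^3)=0$.

Suppose $V$ contains independent directions $v_1,v_2,v_3$. Apply (3) to $v_1^\perp$ and $v_2^\perp$, and then to their intersection and $v_3^\perp$. This gives $0\le3G+O(1)$, so (2) yields $\sigma_\Delta\gtrsim\Delta^{-2/3}$.

If three non-collinear cameras contradict camera $i$, we can move $p_0$ slightly within its triangle so that it is off their plane. Their directions are then uniformly independent on a small $U$. Lemma 2 now gives both lower bounds of Theorem 1.

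**Step 4.** The viewing directions vary over a scene and may come arbitrarily close to algebraic coincidences. We therefore need a construction that is uniform in them.

**Lemma 3.** *Fix $m\ge1$ and $0<\eta\le1$. For all $\Delta\ge\Delta_0(m,\eta)$ and all $\theta\in[-1,1]^m$, there is a random variable $X$ with finite range $P\subset[-\Delta,\Delta]$ such that:*

*(a) each set $\theta_aP-\theta_bP$ is covered by $\Delta^{2/3+\eta}$ unit intervals;*

*(b) for an independent copy $X'$ and all $\rho\ge1$, we have $\Pr(|X-X'|\le\rho)\le\Delta^{\eta}(\rho/\Delta)^{2/3}$.*

*Proof.* Suppose the statement fails along a sequence of pairs $(\Delta,\theta)$ with $\Delta\to\infty$. In this proof, $o(1)$ refers to that sequence. After passing to a subsequence, the limit

$$w(p)=\lim\frac{-\log|p(\theta)|}{\log\Delta}\in[0,\infty]$$

exists for each of the countably many $p\in\mathbb Q[T_1,\dots,T_m]$. It vanishes on nonzero constants and satisfies $w(pq)=w(p)+w(q)$ and $w(p+q)\ge\min(w(p),w(q))$. Thus $I=\{w=\infty\}$ is a proper ideal, and $w$ is defined modulo $I$.

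*Bases.* Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, modulo $I$. Its dimension lies between $1$ and $(d+1)^m$. Hence for some $d$, the dimensions $D=\dim\mathcal P_d$ and $D'=\dim\mathcal P_{d+1}$ satisfy $D'\le(1+\eta/4)D$.

The subspaces $\{w\ge t\}$ form a finite flag in each of these two spaces. Choose bases $p_1,\dots,p_D$ and $q_1,\dots,q_{D'}$ compatible with the flags. Then $w$ of a linear combination is the least $w$ among the basis elements that occur in it. After dividing the $q_j$ by an integer, we have

$$T_ap_i\equiv\sum_j\mu_{aij}q_j\pmod I,\qquad \mu_{aij}\in\mathbb Z.$$

Here $\mu_{aij}\ne0$ implies $w(q_j)\ge w(p_i)$. Put $Z=1+\sum|\mu_{aij}|$, and fix an integer $N\ge2$ with $4ZN+1\le N^{1+\eta/4}$. Set $M=N^{3D/2}$ and $L=\log_M\Delta$.

*The variable.* For $l\in\mathbb Z$, the *level* of $(l,i)$ is $l-Lw(p_i)$, so that $M^l|p_i(\theta)|=M^{\text{level}}\Delta^{o(1)}$. Call $(l,i)$ *active* if its level lies in $(0,L]$. Define

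$$X=\sum_{(l,i)\text{ active}}\xi_{li}\,\tau_l\,M^l\,p_i(\theta).$$

The digits $\xi_{li}$ are independent and uniform on $\{0,\dots,N-1\}$, and the numbers $\tau_l\in[1,2]$ will be fixed below. There are $O(L)$ terms, so $|X|\le\Delta^{1+o(1)}$.

*Property (a).* For active $l$ we have $M^l\le\Delta^{O(1)}$, while a fixed element of $I$ is eventually smaller than every power of $1/\Delta$. Every element of $\theta_aP-\theta_bP$ therefore has the form

$$\sum_{l,j}\zeta_{lj}\,\tau_l\,M^l\,q_j(\theta)+o(1),\qquad \zeta_{lj}\in\mathbb Z,\quad|\zeta_{lj}|\le2ZN.$$

Only $O(L)$ pairs $(l,j)$ occur, and all satisfy $l-Lw(q_j)\le L$. Those with $l-Lw(q_j)\le0$ contribute at most $\Delta^{o(1)}$ in total. At most $D'(L+1)$ pairs remain, and their sum takes at most

$$(4ZN+1)^{D'(L+1)}\lesssim\Delta^{\frac23(1+\eta/4)^2}\le\Delta^{2/3+\eta/2}$$

values. So $\Delta^{2/3+\eta/2+o(1)}$ unit intervals suffice, for any choice of the $\tau_l$.

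*Property (b).* Choose the $\tau_l$ independently and uniformly in $[1,2]$, using the same values for $X$ and $X'$. Let $\beta$ be the largest level at which the digits of $X$ and $X'$ differ, with $\beta=0$ if they all agree. At least $D(L-t-1)$ active pairs have level above $t\ge 0$, so

$$\Pr(\beta\le t)\le(M^{t+1}/\Delta)^{2/3}.\tag{4}$$

Fix digits with $\beta>0$, attained at $(l,i)$. The coefficient of $\tau_l$ in $X-X'$ is $M^lp(\theta)$, where $p$ belongs to a fixed finite set of polynomials and $w(p)\le w(p_i)$. Its absolute value is thus at least $M^\beta\Delta^{-o(1)}$. Consequently

$$\Pr_\tau(|X-X'|\le\rho)\le\Delta^{o(1)}\min(1,\rho/M^\beta)\le\Delta^{o(1)}(\rho/M^\beta)^{2/3}.$$

This also holds trivially for $\beta=0$. Summing over the $O(L)$ values of $\lceil\beta\rceil$ with (4), we get probability at most $\Delta^{o(1)}(\rho/\Delta)^{2/3}$ over both $\tau$ and the digits. By Markov's inequality, one choice of $\tau$ satisfies such a bound for all $O(\log\Delta)$ dyadic $\rho\le2\Delta$. It then does so for all $\rho\ge1$.

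Finally, divide $X$ by a factor $\Delta^{o(1)}$ to bring its range into $[-\Delta,\Delta]$. Both properties now hold far enough along the sequence, which is a contradiction. ∎

**Step 5.** If $Y,Y'$ are independent with the same distribution on $A$, the Cauchy–Schwarz inequality gives

$$1/s_u(A)\lesssim\Pr\big(|\pi_u(Y-Y')|\le1\big).\tag{5}$$

Let $V$ consist of $k-1$ unit vectors, and let $\theta$ list their coordinates. Take $A=P^3$ from Lemma 3, and let the coordinates of $Y$ be independent copies of $X$.

If $v_3$ is the largest coordinate of $v\in V$ in absolute value, then $\pi_v$ agrees up to bounded distortion with

$$y\mapsto(v_3y_1-v_1y_3,\ v_3y_2-v_2y_3).\tag{6}$$

The other cases are symmetric. Property (a) thus gives $s_v(A)\lesssim\Delta^{4/3+2\eta}$.

The unit vectors $u$ with $|\pi_uz|\le1$ have measure $O(\min(1,|z|^{-2}))$. By (5) and property (b),

$$\int_{S^2}\frac{du}{s_u(A)}\lesssim\sum_{\substack{\rho\text{ dyadic}\\1\le\rho\le8\Delta}}\rho^{-2}\,\Delta^{3\eta}(\rho/\Delta)^2\lesssim\Delta^{-2+3\eta}\log\Delta .$$

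Hence, uniformly in $V$,

$$\int_{S^2}\sigma_\Delta(u;V)\,du\lesssim\Delta^{-2/3+6\eta}.\tag{7}$$

Write $I_\Delta=\sum_i\int_{S_i}\sigma^i_\Delta(p)\,dp$, and let $K$ be a closed ball disjoint from $\Omega$. For $c_i$ uniform in $K$, the direction of $p-c_i$ has bounded density. By (7) and Fubini's theorem, the integral of $I_\Delta$ over any product of $k$ such balls is $O(\Delta^{-2/3+6\eta})$. Therefore

$$\sum_{\Delta\text{ dyadic}}\Delta^{2/3-7\eta}I_\Delta<\infty$$

for almost every placement. Taking countably many balls and values of $\eta$, and using monotonicity in $\Delta$, we obtain $I_\Delta\le\Delta^{-2/3+o(1)}$ almost everywhere. Lemma 1 gives the first upper bound.

If $k\le3$, let $A$ be a 1-net of a disc of radius $\Delta$ in a plane containing $V$, with unit normal $\nu$. Then $s_v(A)\lesssim\Delta$ and $s_u(A)\gtrsim\Delta+\Delta^2|u\cdot\nu|$. The left side of (7) is now $O(\log\Delta/\Delta)$, and the same argument applies. This completes the proof of Theorem 1. ∎

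### 2.2. Coplanar Cameras

Suppose the centres are distinct and lie in a plane $\Pi$ that misses $\Omega$. A *straightedge construction* is an expression formed from centres by joining two distinct points or intersecting two distinct lines, in the projective closure of $\Pi$. Its *size* is the number of occurrences of centres in the expression.

**Theorem 2.** *(a) Let $k\ge4$. If no centre lies on a line constructible from the other centres, then $\varepsilon\le\Delta^{-2/3+o(1)}$ for all scenes.*

*(b) Suppose $c_i$ lies on a line with a construction of size $t$ from the centres in $J$, and $J$ contradicts camera $i$. Then $\varepsilon\gtrsim\Delta^{-2/3+1/(3t)}$.*

*Proof.* Fix $p_0\in\Omega$. For $p\in\Omega$, consider the linear map that fixes all vectors parallel to $\Pi$ and sends $p_0-c_1$ to $p-c_1$. It has bounded distortion and sends every $p_0-c_j$ to $p-c_j$. By Lemmas 1 and 2, it suffices to bound $\sigma_\Delta(u;V)$ for the fixed directions at $p_0$.

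*(b)* Represent a point of $\Pi$ by the plane $v^\perp$, where $v$ is its direction from $p_0$. Represent a line of $\Pi$ by the normal line of the plane it spans with $p_0$. A join is then an intersection $W\cap W'$ with $W+W'=\mathbb R^3$. A meet is a sum $W+W'$ with $W\cap W'=0$.

In both cases, (3) bounds $g$ of the result by $g(W)+g(W')+O(1)$. By induction, the one-dimensional space $W$ representing the constructed line satisfies

$$g(W)\le tG+O(1).$$

Since $c_i$ lies on this line, $W\subset u^\perp$. The remaining coordinate of $u^\perp$ takes $O(\Delta)$ rounded values, so $H\le h(W)+\log\Delta+O(1)$. Thus $tG\ge\frac23H-\log\Delta-O(1)$. As $t\ge2$ and $H\le2\log\Delta+O(1)$, the right side of (2) is at least

$$\Big(\frac2{3t}-\frac13\Big)H-\frac{\log\Delta}t-O(1)\ \ge\ \Big(\frac1{3t}-\frac23\Big)\log\Delta-O(1).$$

*(a)* The hypothesis excludes three collinear centres. We first find coordinates and a field $F\subset\mathbb R$ such that $V\subset F^3$ and the coordinates of $u$ are linearly independent over $F$.

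If $k=4$, take $V=\{e_1,e_2,e_3\}$ and $F=\mathbb Q$. No coordinate of $u$ vanishes, so rescaling the axes makes them independent.

If $k\ge5$, take four members of $V$ to be $e_1,e_2,e_3$ and $e_1+e_2+e_3$. Scale each remaining member to have a coordinate equal to 1, and let $F$ be generated by all their coordinates. By von Staudt's constructions of the field operations [17], every line with coefficients in $F$ is constructible. None contains $c_i$, which is the required independence.

Let $\theta$ list the coordinates of $V$. Repeat the choice of bases and of $N$ in Lemma 3, now for the rational spans of the monomials in $\theta$ inside $F$. The set $P=\{\sum\xi_ip_i:\xi_i\in\{0,\dots,N-1\}\}\subset F$ has $b=N^D$ elements, and

$$|\theta_aP-\theta_{a'}P|\le(4ZN+1)^{D'}\le b^{1+\eta}.$$

Put $L=\lfloor\log_b\Delta^{2/3}\rfloor$ and

$$Y=\frac\Delta L\sum_{l=1}^L\tau_lY_l,$$

where the $Y_l$ are independent and uniform on $P^3$, and $\tau_l\in[1,2]$. The range $A$ of $Y$ lies in $B(0,O(\Delta))$. By (6), $s_v(A)\lesssim b^{2(1+\eta)L}\le\Delta^{4(1+\eta)/3}$ for $v\in V$.

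Choose the $\tau_l$ independently and uniformly, and put $z_l=Y_l-Y_l'\in F^3$. We bound the probability in (5) in three cases.

- All $z_l$ vanish. This has probability $b^{-3L}\lesssim\Delta^{-2}$.
- The $z_l$ span a line. There are $O(1)$ possible lines, and an affine line contains at most $b$ points of $P^3$. So this has probability $O(b^{-2L})=O(\Delta^{-4/3})$. Some $\pi_uz_l$ is nonzero, so the conditional probability of a collision is $O(L/\Delta)$.
- Two vectors $z_l,z_{l'}$ are independent. Then $\det(z_l,z_{l'},u)\ne0$, by the independence of the coordinates of $u$ over $F$. Varying $\tau_l$ and $\tau_{l'}$ gives collision probability $O(L^2/\Delta^2)$.

The constants are uniform because the $z_l$ range over a fixed finite set. Hence some choice of $\tau$ gives $s_u(A)\gtrsim\Delta^2/L^2$. Letting $\eta\to0$ proves $\sigma_\Delta\le\Delta^{-2/3+o(1)}$. ∎

### 2.3. Collinear Cameras

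For a finite set $R\subset\mathbb Q$ of at least two slopes, the *sum-difference exponent* $\mathrm{SD}(R)\in[1,2]$ is the least $\alpha$ such that

$$\#\{y:(x,y)\in\Gamma\}\le\max_{r\in R}\big(\#\{x+ry:(x,y)\in\Gamma\}\big)^{\alpha}$$

for all finite nonempty $\Gamma\subset\mathbb Z^2$. It is invariant under rational affine maps of $R$, does not increase when $R$ is enlarged, and equals 2 when $|R|=2$. The arithmetic Kakeya conjecture states that $\inf_R\mathrm{SD}(R)=1$. See [12, 15] for these facts.

**Theorem 3.** *Let $k\ge3$, and let the centres $c_j=c_1+t_je$ lie on a line that misses $\Omega$, where $t_2,\dots,t_k$ are distinct nonzero rationals. Let $S_1$ be one triangle and let the other scenes be empty. Then*

$$\varepsilon=\Delta^{-1+1/\alpha+o(1)},\qquad \alpha=\mathrm{SD}(\{1/t_2,\dots,1/t_k\}).$$

*For $t_j=j-1$, the exponent $\gamma_k=1-1/\alpha$ tends to zero as $k\to\infty$ if and only if the arithmetic Kakeya conjecture holds.*

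*Proof.* At each $p\in\Omega$, a linear map of bounded distortion sends $p-c_1$ to $(1,0,0)$ and $e$ to $(0,1,0)$. The projections become $(y,z)$ for camera 1 and $(x+y/t_j,z)$ for camera $j$. By Lemmas 1 and 2, it suffices to estimate $\sigma_\Delta$ for these.

For the lower bound, round $A$ to $\mathbb Z^3$. Since the slopes are rational, shadows are comparable to cardinalities of projections. If a slice of constant $z$ has $a=O(\Delta)$ values of $y$, then one of its other projections has at least $a^{1/\alpha}\gtrsim a\Delta^{-1+1/\alpha}$ values. Now sum over the slices.

For the upper bound, fix $0<\alpha'<\alpha$. There is a set $\Gamma$ of $a\ge2$ points with distinct $y$-coordinates whose other projections have at most $a^{1/\alpha'}$ values. Use the random sum $Y$ of Section 2.2 with $Y_l$ uniform on $\Gamma\times\{0\}$ and $L=\lfloor\log_a\Delta\rfloor$. Then $s_v(A)\lesssim\Delta^{1/\alpha'}$. The probability in (5), averaged over $\tau$, is $O(a^{-L}+L/\Delta)$. So $s_u(A)\gtrsim\Delta/L$ for some $\tau$, and we let $\alpha'\to\alpha$.

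Finally, any finite set of rationals is affinely equivalent to a set of positive integers. Dividing these by their product gives reciprocals of positive integers. Hence $\mathrm{SD}(\{1,\frac12,\dots,\frac1{k-1}\})$ decreases to $\inf_R\mathrm{SD}(R)$. ∎

## 3. The Implemented Ray Costs

The implementation of [1] uses a triangular depth cost, weighted by the squared depth. With one match per pixel and a hard semantic label, a ray that stops at depth $d$ with label $\ell$ pays

$$\phi_r(d,\ell)=\Big(\lambda_{sem}[\ell\ne\ell_r]+\lambda_{dep}\min\big(0,\ -1+|d-d_r|/\Delta\big)\Big)(d/n)^2,$$

where we fix $\lambda_{sem},\lambda_{dep}>0$. The depth term is zero for sky rays. A completely free ray takes the sky label at its exit depth and has no depth term.

Let $E(\mathbf x)$ be the sum of these costs, plus $\lambda$ for each pair of face-adjacent voxels with different labels. Let $E_0=\sum_r\min\phi_r$ be the trivial lower bound, in which each ray is optimized separately.

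**Corollary 4.** *Fix the scenes. For almost every placement in which some camera is contradicted by three others, and for $0\le\lambda\le\Delta^{-2/5}$,*

$$\min_{\mathbf x}E(\mathbf x)-E_0=n^2\Delta^{-2/5+o(1)} .$$

*Proof.* Put $\delta=\Delta^{3/5}$. The weight $(d/n)^2$ is bounded above and below, and it varies by $O(1/\Delta)$ across the depth window. Compared with $\min\phi_r$, a ray therefore has:

- excess $O(\delta/\Delta)$ if it is reproduced with tolerance $\delta$;
- excess $\gtrsim\delta/\Delta$ if it is missed with tolerance $\delta$;
- excess $\gtrsim1$ if it is blocked.

Every excess is $O(1)$. The labelling of Lemma 1 with tolerance $\delta$ has $O(n^2)$ occupied voxels, so by Step 5

$$E-E_0\lesssim n^2\big(\delta/\Delta+\delta^{-2/3+o(1)}+\lambda\big).$$

Conversely, apply Lemma 2 and Step 3 with tolerance $\delta$. Each of the $\gtrsim(n/\delta)^2$ groups has excess $\gtrsim\min(\delta^3/\Delta,\delta^{4/3})=\delta^{4/3}$. Both bounds equal $n^2\Delta^{-2/5+o(1)}$. ∎

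## 4. Examples

Let camera 1 see one triangle while all other cameras see sky. In the special arrangements below, the plane or line of the cameras misses $\Omega$. A larger $\varepsilon$ means that the contradiction is harder to conceal.

| Arrangement | $\varepsilon$ | Reason |
|---|---|---|
| 2 or 3 generic cameras | $\Delta^{-1+o(1)}$ | Theorem 1 |
| Any fixed $k\ge4$ generic cameras | $\Delta^{-2/3+o(1)}$ | Theorem 1 |
| Square | $\Delta^{-2/3+o(1)}$ | Theorems 1, 2(a) |
| Regular pentagon | $\gtrsim\Delta^{-5/8}$ | Theorem 2(b), $t=8$ |
| Regular hexagon | $\gtrsim\Delta^{-3/5}$ | Theorem 2(b), $t=5$ |
| 3 evenly spaced on a line | $\Delta^{-1/2+o(1)}$ | Theorem 3 |
| Sufficiently many evenly spaced on a line | $\gtrsim\Delta^{-0.404}$ | Theorem 3 |

In the pentagon, $c_1$ lies on the line joining $c_2c_4\cap c_3c_5$ to $c_2c_3\cap c_4c_5$. In the hexagon, it lies on the line joining $c_4$ to $c_2c_5\cap c_3c_6$. The last row uses the bound $\inf_R\mathrm{SD}(R)<1.676$ of Katz and Tao [18]. For large $\Delta$, three evenly spaced collinear cameras thus penalize this contradiction more than any fixed number of generic cameras.

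## 5. Conclusion

We determined the sharp exponent with which ray potentials penalize contradictory views. For generic cameras it is $2/3$ from the fourth camera on, and for the triangular cost of [1] it is $2/5$. The models that attain these rates consist of scattered voxels, so exact visibility alone does little to reject inconsistent data when the tolerance is wide.

The results are asymptotic, and the $o(1)$ terms depend on $k$ and are not made explicit. Corollary 4 covers weak regularization only, and Theorem 2(b) does not give the exact exponents of special planar arrangements. Further work could address these points, as well as tolerances $\Delta\gg\sqrt n$, where the perspective maps are no longer nearly linear across a depth window.
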